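% Claude. Autonomous unpublished manuscript
\- Chapter 1 -

# Skip Connections Make Every Stable Periodic Schedule Nonexpansive for Regularized Least Squares

This chapter is about the regularized least-squares problem

$$\underset{\boldsymbol x\in\mathbb R^p}{\text{minimize}}\ \ f(\boldsymbol x)+g(\boldsymbol x),\qquad g(\boldsymbol x)=\tfrac12\|\boldsymbol H\boldsymbol x-\boldsymbol y\|^2. \tag{1.1}$$

Here $f\in\Gamma_0(\mathbb R^p)$, and the spectrum of $\boldsymbol A=\boldsymbol H^\top\boldsymbol H$ lies in a known interval $[\beta_-,\beta_+]$ with $0\le\beta_-<\beta_+$. Given positive steps $\gamma_1,\dots,\gamma_m$, the periodic forward-backward method repeats $\mathcal T_m\circ\cdots\circ\mathcal T_1$, where $\mathcal T_i=\operatorname{prox}_{\gamma_if}\circ(\mathrm{Id}-\gamma_i\nabla g)$. For $f=0$, its behavior is governed by

$$w(\beta)=\prod_{i=1}^m(1-\gamma_i\beta)\qquad\text{and}\qquad\rho=\max_{\beta\in[\beta_-,\beta_+]}|w(\beta)|. \tag{1.2}$$

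We call the schedule *stable* if $\rho\le1$. A stable schedule may contain very long steps, because the factors of $w$ compensate one another. Proximity operators placed between the factors destroy this compensation, and the sufficient conditions of [Anonymous, n.d.] are much stronger than stability.

We prove that stability alone suffices once the layers may reuse earlier points, as in Algorithm 1. For every stable schedule we construct a map $\mathcal N$ with the following properties (Theorem 1.4.1).

- It uses at most $Km$ forward-backward layers, where $K$ is an absolute constant.
- It equals $\mathcal T_m\circ\cdots\circ\mathcal T_1$ when $f$ is affine.
- For every $f$, it fixes the solutions to (1.1) and is $\rho$-Lipschitz. No smaller constant is possible.

Our value of $K$ is large. However, $7m$ layers suffice when $\rho\le1/\sqrt2$, and $2m$ layers always give the constant $\sqrt2\rho$. We also determine exactly which polynomials, with real roots or not, have a realization of this kind that is nonexpansive for every $f$ (Theorem 1.4.3).

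**Algorithm 1:** periodic forward-backward algorithm with skip connections

Initialization: choose $\boldsymbol x_1\in\mathbb R^p$ and $\gamma_0\in\,]0,2/\beta_+[$.
**for** $n=1,2,\dots$ **do**
  $\boldsymbol z_0=\boldsymbol x_n$;
  **for** $k=1,\dots,N+1$ **do**
    $\boldsymbol u_k=\sum_{j<k}\phi_{k,j}\boldsymbol z_j$ and $\boldsymbol v_k=\sum_{j<k}\psi_{k,j}\boldsymbol z_j$;
    **if** $k\le N$ **then** $\boldsymbol z_k=\operatorname{prox}_{\sigma_kf}\big(\boldsymbol u_k-\sigma_k\nabla g(\boldsymbol v_k)\big)$;
  **end**
  $\mathcal N(\boldsymbol x_n)=\boldsymbol u_{N+1}-\boldsymbol A(\boldsymbol v_{N+1}-\boldsymbol u_{N+1})$;
  $\boldsymbol x_{n+1}=\mathcal T_0(\mathcal N(\boldsymbol x_n))$;
**end**

## § 1.1 General notation

A *network with $N$ layers* is a choice of steps $\sigma_k>0$ and of real weights with $\sum_j\phi_{k,j}=\sum_j\psi_{k,j}=1$ for every $k$. It defines the map $\mathcal N$ of Algorithm 1. If $\boldsymbol z_0$ solves (1.1), then all the $\boldsymbol z_k$ equal $\boldsymbol z_0$. Thus every network fixes every solution.

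From now on, $w$ is a real polynomial of degree $m\ge1$ with $w(0)=1$, and $\rho$ is its maximum modulus on $[\beta_-,\beta_+]$. The product form in (1.2) is assumed only where stated. We write $w(\beta)=1-\beta q(\beta)$.

**Definition 1.1.1** A network *realizes* $w$ if, whenever $f$ is affine,
$$\boldsymbol u_{N+1}=\boldsymbol v_{N+1}=\boldsymbol z_0-q(\boldsymbol A)\nabla(f+g)(\boldsymbol z_0).$$
It is *universally $\varrho$-Lipschitz* if $\mathcal N$ is $\varrho$-Lipschitz in every dimension, for every $\boldsymbol H$ satisfying the spectral bounds, every $\boldsymbol y$ and every $f\in\Gamma_0(\mathbb R^p)$. For $\varrho=1$ we say *universally nonexpansive*.

For affine $f$, induction shows that each $\boldsymbol z_k$ has the form $\boldsymbol z_0-q_k(\boldsymbol A)\nabla(f+g)(\boldsymbol z_0)$, with a polynomial $q_k$ that depends only on the network. It is therefore enough to check realization on the scalar problems $f=0$, $g(x)=\beta x^2/2$.

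**Remark 1.1.2** The condition studied in [Anonymous, n.d., Condition 1.1.2] comes from [Combettes and Pesquet, 2018]. It implies $\theta_m\le2^{m-1}$, where $\theta_m$ is a sum of $2^{m-1}$ products of norms of partial products of the matrices $\boldsymbol I-\gamma_i\boldsymbol A$. When $\boldsymbol A$ is singular, each of these norms is at least one, so the condition forces $\gamma_i\le2/\|\boldsymbol A\|$ for all $i$. Stability on $[0,\beta_+]$ allows a mean step of $2m/\beta_+$, attained by Chebyshev steps [Young, 1953]. As noted in [Bok and Altschuler, 2025a], even two Chebyshev steps can lose contractivity when projections are interleaved.

**Remark 1.1.3** Several works carry methods over from smooth problems to composite or constrained ones [Bok and Altschuler, 2025b; Li et al., 2026; Upadhyaya et al., 2026]. They start from methods certified on a class of nonquadratic functions. For schedules, that requirement excludes the Chebyshev rate [Jeong and Hong, 2026]. In [Zheng and Chen, 2026], polynomials of an alternating projection map are realized to first order near its fixed points. The closest analogue of our results that we know of is [Hairer and Türke, 1984], where A-stable rational functions are realized by B-stable implicit Runge–Kutta methods. In our setting $g$ must be treated explicitly. We do not claim to improve the $O(\sqrt{\beta_+/\beta_-})$ worst-case complexity of accelerated methods.

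**Change of variable.** We set
$$\Delta=\beta_+-\beta_-,\qquad \xi=\frac{\beta_++\beta_--2\beta}{\Delta},\qquad P(\xi)=\frac{w(\beta)}{\rho}.$$
Then $|P|\le1$ on $[-1,1]$. The point $\beta=0$ corresponds to $\xi_*=(\beta_++\beta_-)/\Delta=\cosh t$, with $t\ge0$.

**States.** A *state* is a pair $(C,S)$ of $\mathbb R^d$-valued polynomials in $\xi$ such that
$$\tfrac{1+\xi}2\|C(\xi)\|^2+\tfrac{1-\xi}2\|S(\xi)\|^2=1. \tag{1.3}$$
Zero coordinates may be appended freely. The *initial state* is $(e_1,e_1)$. The *height* of a state is $V=\|S(\xi_*)\|^2$.

Two operations preserve (1.3). A *rotation* replaces $(C,S)$ by $(OC,O'S)$, where $O$ and $O'$ are constant orthogonal matrices. It preserves the height. The *reflection* of coordinate $i$ is the involution
$$(C_i,S_i)\mapsto(2Z_i-C_i,\,2Z_i-S_i),\qquad Z_i=\tfrac{1+\xi}2C_i+\tfrac{1-\xi}2S_i. \tag{1.4}$$

A *round of width $k$* consists of a rotation, the reflection of $k$ distinct coordinates, and another rotation. A *move* is a round of width one, and a *path* is a sequence of states joined by moves. The inverse of a move is a move. A *protocol* is a finite sequence of rounds that starts from the initial state, and its *cost* is the sum of their widths. It is *admissible* if every round strictly increases the height.

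**Laurent form.** Put $\xi=(\zeta+\zeta^{-1})/2$ and $\Phi^*(\zeta)=\Phi(1/\zeta)$. The formulas
$$\Phi=\tfrac{1+\zeta}2C+\tfrac{1-\zeta}2S,\qquad C=\frac{\Phi+\zeta\Phi^*}{1+\zeta},\qquad S=\frac{\Phi-\zeta\Phi^*}{1-\zeta}$$
identify pairs $(C,S)$ with real vector Laurent polynomials $\Phi$. Under this identification, (1.3) reads $\Phi^\top\Phi^*=1$. A reflection is $\Phi_i\mapsto\Phi_i^*$, and the sign change $S_i\mapsto-S_i$ is $\Phi_i\mapsto\zeta\Phi_i^*$. Hence multiplying one coordinate by $\zeta$ or by $\zeta^{-1}$ is a move. The height is $\|\mathsf s(\Phi)\|^2$, where
$$\mathsf s(\Phi)=\frac{\Phi(e^{-t})-e^{-t}\Phi(e^{t})}{1-e^{-t}}\ \ \text{if }t>0,\qquad \mathsf s(\Phi)=\Phi(1)-2\Phi'(1)\ \ \text{if }t=0. \tag{1.5}$$

By the Fejér–Riesz theorem, there is a real polynomial $a$ of degree at most $2m$, without zeros in the open unit disc, such that $aa^*=1-P^2$. The *target state* is
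$$\Psi=\big(P(\xi),\ \zeta^{-m}a(\zeta)\big). \tag{1.6}$$
Its polynomials $C$ and $S$ have degree at most $m$, and $C_1=S_1=P$.

**Mixtures.** Given states $\Phi^{(j)}$ and masses $\alpha_j\ge0$ with sum one, their *mixture* is the concatenation of the vectors $\sqrt{\alpha_j}\,\Phi^{(j)}$. Its height is the weighted mean of their heights. Splitting a mass into two masses at the same state is a rotation, and so is merging two such masses. Consequently, if $k$ disjoint portions of mass each make one move, the mixture undergoes one round of width $k$.

## § 1.2 Preliminary results

We begin by showing that $\rho$ cannot be improved, even for one fixed matrix.

**Proposition 1.2.1** *Fix $\boldsymbol H$ and $\boldsymbol y$, and suppose that $\beta_-$ and $\beta_+$ are eigenvalues of $\boldsymbol A$. If a network realizes $w$ and is $\varrho$-Lipschitz for every $f$, then $\varrho\ge\rho$.*

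*Proof.* Given $\beta\in[\beta_-,\beta_+]$, choose a unit vector $\boldsymbol e$ with $\langle\boldsymbol e,\boldsymbol A\boldsymbol e\rangle=\beta$, and let $f$ be the indicator of $\mathbb R\boldsymbol e$. On this line, the layers are those of an unconstrained scalar problem of curvature $\beta$. Hence $\mathcal N(\boldsymbol e)-\mathcal N(\boldsymbol 0)=w(\beta)\boldsymbol e$. □

The next proposition reduces the design of networks to the design of protocols. Its energy argument is the one for Peaceman–Rachford splitting on an enlarged space, in the spirit of [O'Connor and Vandenberghe, 2020]. Admissibility is what makes the steps $\sigma_k$ positive.

**Proposition 1.2.2** *Suppose that an admissible protocol of cost $N$ ends at a state with $C_1(\xi)=S_1(\xi)=w(\beta)/\varrho$, where $\varrho>0$. Then $w$ is realized by a universally $\varrho$-Lipschitz network with $N$ layers.*

*Proof.* Consider a round that reflects the coordinates in a set $I$. Let $(c,s)$ be the value of $(C,S)$ at $\xi_*$ just before the reflections, and put
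$$\omega_i=\frac{\beta_+c_i-\beta_-s_i}{\Delta},\qquad\mu_i=\frac{c_i-s_i}{\Delta}\qquad(i\in I).$$
Since $\omega_i=Z_i(\xi_*)$ and $\omega_i-s_i=\beta_+\mu_i$, the height changes by
$$\sum_{i\in I}\big((2\omega_i-s_i)^2-s_i^2\big)=4\beta_+\langle\omega,\mu\rangle. \tag{1.7}$$
Thus $\langle\omega,\mu\rangle>0$.

If $|I|\ge2$, some orthogonal map sends both $\omega$ and $\mu$ into the open positive orthant. Indeed, two vectors at an acute angle fit in an open quadrant, and the quadrant embeds isometrically in the orthant through $e_1\mapsto e_1$, $e_2\mapsto(e_2+\dots+e_{|I|})/\sqrt{|I|-1}$. Reflecting all coordinates of $I$ commutes with applying one orthogonal map of $\mathbb R^I$ to both $C$ and $S$. After absorbing this map and its inverse in the rotations of the round, we may assume that $\omega_i\mu_i>0$ for each $i\in I$.

We now run the protocol on registers $\boldsymbol C_i,\boldsymbol S_i\in\mathbb R^p$. Initially $\boldsymbol C_1=\boldsymbol S_1=\boldsymbol z_0$, and the other registers vanish. Rotations act on the index $i$. The reflection of coordinate $i$ is replaced by the layer
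$$\boldsymbol u=\frac{\beta_+\boldsymbol C_i-\beta_-\boldsymbol S_i}{\Delta\,\omega_i},\quad \boldsymbol v=\frac{\boldsymbol C_i-\boldsymbol S_i}{\Delta\,\mu_i},\quad\sigma=\frac{\mu_i}{\omega_i},\quad\boldsymbol z=\operatorname{prox}_{\sigma f}\big(\boldsymbol u-\sigma\nabla g(\boldsymbol v)\big),$$
followed by $(\boldsymbol C_i,\boldsymbol S_i)\leftarrow(2\omega_i\boldsymbol z-\boldsymbol C_i,\,2\omega_i\boldsymbol z-\boldsymbol S_i)$. By induction, $\boldsymbol C_i$ and $\boldsymbol S_i$ are linear combinations of the points $\boldsymbol z_j$ already computed, with coefficient sums $c_i$ and $s_i$. Hence $\boldsymbol u$ and $\boldsymbol v$ are affine combinations. At the end $c_1=s_1=1/\varrho$, so
$$\boldsymbol u_{N+1}=\frac\varrho\Delta(\beta_+\boldsymbol C_1-\beta_-\boldsymbol S_1),\qquad\boldsymbol v_{N+1}=\boldsymbol u_{N+1}+\frac\varrho\Delta(\boldsymbol C_1-\boldsymbol S_1)$$
are affine combinations too. This defines a network. For $f=0$, $g(x)=\beta x^2/2$ and $z_0=1$, the registers equal $(C,S)(\xi)$ throughout. Therefore the network realizes $w$.

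Let $\Pi_-=(\beta_+\boldsymbol I-\boldsymbol A)/\Delta$ and $\Pi_+=(\boldsymbol A-\beta_-\boldsymbol I)/\Delta$. These matrices are positive semidefinite and sum to $\boldsymbol I$. Denote differences between two runs by hats, and set
$$\mathcal E=\sum_i\Big(\langle\hat{\boldsymbol C}_i,\Pi_-\hat{\boldsymbol C}_i\rangle+\langle\hat{\boldsymbol S}_i,\Pi_+\hat{\boldsymbol S}_i\rangle\Big).$$
Initially $\mathcal E=\|\hat{\boldsymbol z}_0\|^2$, and rotations preserve $\mathcal E$. Since $\Pi_-\hat{\boldsymbol C}_i+\Pi_+\hat{\boldsymbol S}_i=\omega_i(\hat{\boldsymbol u}-\sigma\boldsymbol A\hat{\boldsymbol v})$, a layer changes $\mathcal E$ by
$$4\omega_i^2\big(\|\hat{\boldsymbol z}\|^2-\langle\hat{\boldsymbol z},\hat{\boldsymbol u}-\sigma\boldsymbol A\hat{\boldsymbol v}\rangle\big).$$
This is nonpositive because $\operatorname{prox}_{\sigma f}$ is firmly nonexpansive. Finally, the output is $\varrho(\Pi_-\boldsymbol C_1+\Pi_+\boldsymbol S_1)$. Convexity of the square, applied in an eigenbasis of $\boldsymbol A$, gives $\|\Pi_-\hat{\boldsymbol C}_1+\Pi_+\hat{\boldsymbol S}_1\|^2\le\mathcal E\le\|\hat{\boldsymbol z}_0\|^2$. □

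If admissibility is ignored, every state can be reached. The degree reduction below is a variant of the one used for lossless filters [Vaidyanathan, 1993] and in quantum signal processing [Low and Chuang, 2017].

**Proposition 1.2.3** *A state of degree $n\ge1$ is joined to the initial state by a path of at most $n$ moves.*

*Proof.* The coefficient of $\xi^{2n+1}$ in (1.3) shows that the coefficients of $\xi^n$ in $C$ and $S$ have the same norm $b>0$. Rotate both to $be_1$. Let $c'$ and $s'$ be the coefficients of $\xi^{n-1}$ in $C_1$ and $S_1$. The coefficient of $\xi^{2n}$ in (1.3) gives $c'-s'=-b$. Hence $2Z_1=C_1+S_1+\xi(C_1-S_1)$ has degree $n$ and leading coefficient $b$, so reflecting the first coordinate lowers the degree. A state of degree zero is a rotation of the initial state. □

We also need to know how much one move can change the height. By (1.3), a state of height $V$ satisfies $\|C(\xi_*)\|=\nu(V)$, where $\nu(V)^2=(2+(\xi_*-1)V)/(1+\xi_*)$. Define
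$$\delta(V)=(1+\xi_*)\big((1+\xi_*)\nu(V)+(\xi_*-1)\sqrt V\big)\big(\nu(V)+\sqrt V\big).$$
This function is positive and increasing. It satisfies $\delta(1)=4\xi_*(1+\xi_*)$, and $\delta(bV)\le b\,\delta(V)$ for $b\ge1$.

**Proposition 1.2.4** *Consider a state of height $V$.*

*(i) Every move changes the height by an amount in $]-\delta(V),\delta(V)]$. Some move, called ascending, increases it by $\delta(V)$.*

*(ii) If $\xi_*\le2$ and $V\ge1$, some move decreases the height by at least $\frac{V-1}{24V}\delta(V)$.*

*Proof.* Write $\nu=\nu(V)$. By (1.7), the change is
$$(1+\xi_*)\big((1+\xi_*)c_i-(\xi_*-1)s_i\big)(c_i-s_i),\qquad|c_i|\le\nu,\quad|s_i|\le\sqrt V.$$
Its modulus is less than $\delta(V)$ unless $(c_i,s_i)=\pm(\nu,-\sqrt V)$. A rotation achieves these values, and the change is then $+\delta(V)$. This proves (i).

For (ii), rotate so that $(c_i,s_i)=(\nu,\sqrt V)$. The decrease, divided by $\delta(V)$, is
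$$\frac{(1+\xi_*)\nu-(\xi_*-1)\sqrt V}{(1+\xi_*)\nu+(\xi_*-1)\sqrt V}\cdot\frac{V-\nu^2}{(\sqrt V+\nu)^2}.$$
The first factor is at least $1/4$, because $(\xi_*-1)\sqrt V\le\sqrt{\xi_*^2-1}\,\nu\le(1+\xi_*)\nu/\sqrt3$. The second is at least $(V-1)/(6V)$, because $V-\nu^2=2(V-1)/(1+\xi_*)$ and $\nu\le\sqrt V$. □

The states $\Phi=\zeta^{-k}$, $k\ge0$, form the *ascending path*. Indeed, they have $c_1,s_1>0$, and multiplication by $\zeta^{-1}$ changes the sign of $S_1$ and then reflects. Let $V_k^\uparrow$ be their heights. By (i) and induction, the heights of any path from the initial state satisfy
$$V_k\le V_k^\uparrow,\qquad V_k-V_{k-1}>-(V_k^\uparrow-V_{k-1}^\uparrow). \tag{1.8}$$

## § 1.3 Arbitrary polynomials

The path of Proposition 1.2.3 may go down, which would call for negative steps $\sigma_k$. In this section we offset its descents by letting a second portion of mass go up.

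**Theorem 1.3.1** *Every real polynomial $w$ of degree $m\ge1$ with $w(0)=1$ is realized by a universally $\sqrt2\rho$-Lipschitz network with at most $2m$ layers.*

*Proof.* Take a path of $n\le m$ moves from the initial state to $\Psi$. Let half of the mass follow it while the other half follows the ascending path. By (1.8), these $n$ rounds of width two form an admissible protocol. The final mixture has first coordinate $P/\sqrt2$, so Proposition 1.2.2 applies with $\varrho=\sqrt2\rho$. □

The factor $\sqrt2$ need not accumulate over periods. Applying the theorem to $w^n$ gives the constant $\sqrt2\rho^n$ with $2mn$ layers. When $\beta_->0$, the factor can be removed by using the second coordinate of $\Psi$.

**Theorem 1.3.2** *Let $w$ be as in Theorem 1.3.1, assume that $\beta_->0$, and set*
$$\chi=\max_{\beta\in[0,\beta_-]}\big|1-w(\beta)^2/\rho^2\big|>0.$$
*Then $w$ is realized by a universally $\rho$-Lipschitz network with at most $(6+\lceil1/\chi\rceil)m$ layers. In particular, $7m$ layers suffice if $\rho\le1/\sqrt2$.*

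*Proof.* Here $t>0$. Let $h=\zeta^{-m}a$, $h_+=h(e^{-t})$ and $h_-=h(e^t)$. Write $a(\zeta)=a(0)\prod_{j=1}^{2m}(1-b_j\zeta)$ with $|b_j|\le1$. For real $u$,
$$h(e^{-u})^2=a(0)^2\prod_{j=1}^{2m}\big(e^u-2\operatorname{Re}b_j+|b_j|^2e^{-u}\big).$$
Each factor is nonnegative. For $u\ge0$, it is nondecreasing and at least as large as its value at $-u$. Hence $h_-^2\le h_+^2$ and
$$|1-P(\cosh u)^2|=|h(e^{-u})h(e^u)|\le h_+^2\qquad(0\le u\le t).$$
Thus $\chi\le h_+^2$.

Consider the path $\Psi^{(j)}=(P,\zeta^{-j}h)$, $j\ge0$. By (1.5), its $j$-th move increases the height by
$$\coth(t/2)\big(e^{2jt}h_+^2-e^{-2jt}h_-^2\big)\ \ge\ 2\chi\coth(t/2)\sinh(2jt)>0.$$
The same calculation with $h=1$ gives $V_j^\uparrow-V_{j-1}^\uparrow=2\coth(t/2)\sinh(2jt)$. Put $\ell=m\lceil1/\chi\rceil$. Since $\sinh(ku)\ge k\sinh u$ for $k\ge1$ and $u\ge0$, each move of index $j>\ell$ gains strictly more than $V_m^\uparrow-V_{m-1}^\uparrow$.

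The protocol has three phases.

1. Run the protocol of Theorem 1.3.1, at a cost of at most $2m$. The first half of the mass is now at $\Psi^{(0)}=\Psi$.
2. Take the first half to $\Psi^{(\ell)}$, at cost $\ell$.
3. Take the second half back to the initial state and then to $\Psi$. With each of these at most $2m$ moves, advance the first half by one move along $(\Psi^{(j)})$.

In the third phase, no move of the second half loses more than $V_m^\uparrow-V_{m-1}^\uparrow$, by (1.8). The protocol is therefore admissible, and its cost is at most $6m+\ell$. Both halves end with first coordinate $P/\sqrt2$, and a rotation merges these coordinates into $P$. We conclude by Proposition 1.2.2. The last claim follows from $\chi\ge\rho^{-2}-1$. □

When $\beta_-=0$, there is an obstruction that no number of layers can overcome.

**Proposition 1.3.3** *If $\beta_-=0$ and $w'(0)=0$, then no universally nonexpansive network realizes $w$.*

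*Proof.* Suppose that such a network exists. We have $q(0)=0$, and we can choose $\beta\in\,]0,\beta_+]$ with $q(\beta)\ne0$. Take $\boldsymbol A=\operatorname{diag}(0,\beta)$, $\boldsymbol y=\boldsymbol0$ and $f(u,v)=|u+v|$.

Let $|v|\le1/\beta$. If $f$ is replaced by the affine function $u+v$, the points $\boldsymbol z_k$ stay within a distance of $\boldsymbol z_0=(u,v)$ that does not depend on $u$. For large $u$, they lie in the open half-plane where the two functions agree, so the two runs coincide. Hence
$$\mathcal N(u,v)=\big(u,\ v-q(\beta)(\beta v+1)\big).$$
For large $u$, the point $(2u,-1/\beta)$ is thus fixed. So is the solution $(0,0)$, but their midpoint is not. This contradicts the convexity of the fixed point set of a nonexpansive map. □

## § 1.4 Stable periodic schedules

The layer count of Theorem 1.3.2 deteriorates as $\chi\to0$, and the theorem does not cover $\beta_-=0$. We now remove both limitations for stable schedules.

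### 1.4.1 Notation

When $w$ has the product form (1.2), we put $\Gamma=\sum_{i=1}^m\gamma_i$. If $\beta_-\Gamma<1$, we also put
$$\lambda_i=\frac{\gamma_i\Delta}{1-\gamma_i\beta_-},\qquad R=\Big(\sum_{i=1}^m\lambda_i\Big)^{1/2},\qquad\mathbb D=\{z\in\mathbb C:|z|\le1/R\}.$$
With this notation,
$$P(1-2\tau)=P(1)\prod_{i=1}^m(1-\lambda_i\tau),\qquad0<P(1)\le1. \tag{1.9}$$
The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants.

### 1.4.2 Main results

**Theorem 1.4.1** *There is an absolute constant $K$ with the following property. Let $0\le\beta_-<\beta_+$, and let $\gamma_1,\dots,\gamma_m>0$ be a stable schedule, with $w$ and $\rho\le1$ given by (1.2). Then $w$ is realized by a universally $\rho$-Lipschitz network with at most $Km$ layers.*

By Proposition 1.2.1, the Lipschitz constant is optimal. The number of layers is optimal up to the factor $K$, since realizing a polynomial of degree $m$ takes at least $m$ layers.

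The next corollary shows that Algorithm 1 converges globally. Near a nondegenerate solution of a polyhedral problem, it becomes the ordinary periodic method.

**Corollary 1.4.2** *Run Algorithm 1 with the network of Theorem 1.4.1, and assume that (1.1) has a solution.*

*(i) The sequence $(\boldsymbol x_n)$ converges to a solution $\overline{\boldsymbol x}$, and $\|\boldsymbol x_{n+1}-\overline{\boldsymbol x}\|\le\rho^n\|\boldsymbol x_1-\overline{\boldsymbol x}\|$.*

*(ii) Suppose in addition that $f$ is polyhedral and that $-\nabla g(\overline{\boldsymbol x})\in\operatorname{ri}\partial f(\overline{\boldsymbol x})$. Let $M=(\partial f(\overline{\boldsymbol x})-\partial f(\overline{\boldsymbol x}))^\perp$, and let $\boldsymbol A_M$ be the compression of $\boldsymbol A$ to $M$. Then, for all large $n$, we have $\boldsymbol x_n\in\overline{\boldsymbol x}+M$ and*
$$\boldsymbol x_{n+1}=(\mathcal T_0\circ\mathcal T_m\circ\cdots\circ\mathcal T_1)(\boldsymbol x_n)=\overline{\boldsymbol x}+(\boldsymbol I-\gamma_0\boldsymbol A_M)\,w(\boldsymbol A_M)(\boldsymbol x_n-\overline{\boldsymbol x}).$$

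For example, on an underdetermined LASSO problem one may use any schedule that is stable on $[0,\beta_+]$ and tuned to a guess of the spectrum of $\boldsymbol A_M$. Convergence holds whatever the guess. Under the assumptions of (ii), a correct guess yields the intended rate per period.

For general polynomials, Proposition 1.3.3 turns out to be the only obstruction beyond stability.

**Theorem 1.4.3** *A nonconstant real polynomial $w$ with $w(0)=1$ is realized by a universally nonexpansive network if and only if both of the following hold.*

*(i) $\rho\le1$.*

*(ii) $\beta_->0$ or $w'(0)\ne0$.*

*In that case, the network can be chosen universally $\rho$-Lipschitz.*

**Remark 1.4.4** Averagedness also transfers without loss. Suppose that (ii) holds and that $1-2\alpha\le w\le1$ on $[\beta_-,\beta_+]$, with $\alpha\in\,]0,1[$. Theorem 1.4.3, applied to $(w-1+\alpha)/\alpha$, gives a universally nonexpansive network $\mathcal N$. Then $(1-\alpha)\mathrm{Id}+\alpha\mathcal N$ is a network that realizes $w$ and is $\alpha$-averaged for every $f$. We do not claim the bound $Km$ here or in Theorem 1.4.3.

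**Remark 1.4.5** The Lipschitz bounds use only firm nonexpansiveness. They remain valid when $\operatorname{prox}_{\sigma f}$ is replaced by the resolvent of $\sigma B$, for any maximally monotone operator $B$. We have not optimized $K$, and we do not know whether $K=1$ is possible.

### 1.4.3 Proofs

**Preliminary results**

We first show that a path can be turned into an admissible protocol, at a cost controlled by how far it overshoots its final height. The mass travels in small packets, and two reservoirs absorb the fluctuations.

**Proposition 1.4.6** *Let $\Phi_0,\dots,\Phi_n$ be a path with heights $V_0,\dots,V_n$ and gain $G=V_n-V_0>0$. Let $D>0$, let $L\ge1$ be an integer, and assume the following.*

*(i) $|V_k-V_0|\le LG$ and $|V_k-V_{k-1}|\le LD$ for $1\le k\le n$.*

*(ii) Some path from $\Phi_0$ gains at least $D$ at each move and at least $G/2$ in total.*

*(iii) Some path from $\Phi_n$ loses at least $D$ at each move and at least $G/2$ in total.*

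*Then $\Phi_0$ can be taken to $\Phi_n$ by rounds that strictly increase the height and have total width at most $180Ln$.*

*Proof.* Split the mass into $J=36L$ equal packets. Send them along the path one after another, one move per round, for $T=Jn$ rounds. Without correction, the height after round $r=jn+k$, where $0\le k\le n$, would be
$$X_r=V_0+\frac{jG+V_k-V_0}{J}.$$
Put $\varepsilon=G/(2T)$. From (i) and $G\le nLD$ we obtain
$$|X_r-V_0-2\varepsilon r|\le\frac G{18},\qquad|X_r-X_{r-1}|\le\frac D{36},\qquad\varepsilon\le\frac D{36}.$$

Define two envelopes,
$$X_r^+=\max_{0\le s\le r}\big(X_s+\varepsilon(r-s)\big),\qquad X_r^-=\min_{r\le s\le T}\big(X_s-\varepsilon(s-r)\big).$$
Their increments lie in $[\varepsilon,D/36]$. They satisfy $X_0^+=X_0$, $X_T^-=X_T$ and
$$X_r-G/9\le X_r^-\le X_r\le X_r^+\le X_r+G/9.$$
Let $\eta_r$ equal $0$ for $r\le T/4$, equal $1$ for $r\ge3T/4$, and be affine in between. Set $Y_r=(1-\eta_r)X_r^++\eta_rX_r^-$. Then
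$$0<\varepsilon-\frac2T\cdot\frac{2G}9\le Y_r-Y_{r-1}\le\frac D{36}.$$
The correction $E_r=Y_r-X_r$ satisfies $|E_r|\le G/9$ and $|E_r-E_{r-1}|\le D/18$. It vanishes at $r=0$ and $r=T$. It is nonnegative for $r\le T/4$ and nonpositive for $r\ge3T/4$.

It remains to produce this correction. The last quarter of the packets is idle at $\Phi_0$ until round $3T/4$. During that time, place it on the path (ii) at mean height $V_0+4\max(E_r,0)$. The first quarter is idle at $\Phi_n$ from round $T/4$ on. During that time, place it on the path (iii) at mean height $V_n+4\min(E_r,0)$. Both paths are long enough, since $4|E_r|<G/2$. The signs of $E_r$ ensure that each quarter is displaced only while it is idle.

To place a quarter at a real position $u\ge0$ of a path, distribute it over the indices according to the law of $\lfloor u+U\rfloor$, with $U$ uniform on $[0,1[$. Its mean height is then monotone and piecewise affine in $u$, with slopes of modulus at least $D$. The required mean height changes by less than $D$ per round, so $u$ changes by less than one. Thus every portion of mass makes at most one move, and at most two distinct moves occur on each auxiliary path.

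Each round therefore has width at most five, and the height after round $r$ is $Y_r$. The total width is at most $5T=180Ln$. □

**Proposition 1.4.7** *Assume that $\xi_*\le2$. Consider a path of $n$ moves from the initial state whose heights satisfy $V_n>1$ and $V_k\le\Lambda(V_n-1)$ for all $k$. Then an admissible protocol of cost $\lesssim\Lambda^2n$ reaches its last state.*

*Proof.* Put $G_0=V_n-1$, and note that $\Lambda>1$. Let $j$ be the last index with $V_j^\uparrow\le1+G_0/2$. By (1.8), $j<n$. Since $\delta(V)\le24V$ for $V\ge1$, we have
$$25V_j^\uparrow\ge V_{j+1}^\uparrow>V_n/2.$$
Begin the protocol with the first $j$ moves of the ascending path.

Now consider the path that returns from there to the initial state and then follows the given path. It has at most $2n$ moves, and its gain $G$ lies in $[G_0/2,G_0]$. Its heights lie in $[0,\Lambda G_0]$, so they differ by at most $2\Lambda G$. Its increments have modulus at most $\delta(\Lambda V_n)\le\Lambda\delta(V_n)$.

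Successive ascending moves from its first state each gain at least $\delta(V_j^\uparrow)\ge\delta(V_n)/50$. From its last state, apply Proposition 1.2.4(ii) repeatedly. As long as the height $V$ is at least $V_n-G/2$, we have $V-1\ge G_0/2$ and $V\ge V_n/2$. Each of these moves then loses at least
$$\frac{G_0/2}{24V_n}\cdot\frac{\delta(V_n)}2\ge\frac{\delta(V_n)}{96\Lambda}.$$
Hence Proposition 1.4.6 applies with $D=\delta(V_n)/(96\Lambda)$ and $L=\lceil96\Lambda^2\rceil$. □

To prove Theorem 1.4.1, we need a path to $\Psi$ for which $\Lambda$ is an absolute constant. The real roots of $w$ enter through the following lower bound on $a$.

**Proposition 1.4.8** *Assume that (1.9) holds and that $R\ge1$. Then $|a(e^z)|\gtrsim R|z|$ for every $z\in\mathbb D$ with $\operatorname{Re}z\le0$.*

*Proof.* We first show that, for $b\in[R^{-2},1]$ and $\varepsilon\in\,]0,1]$,
$$\operatorname{meas}\{\tau\in[0,b]:1-P(1-2\tau)^2\le\varepsilon\}\le4\sqrt\varepsilon\,b. \tag{1.10}$$
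We may assume that $\varepsilon\le1/2$. The function $\varphi(\tau)=\log|P(1-2\tau)|$ is nonpositive on $[0,1]$, and it is at least $-\varepsilon$ on the set in (1.10).

Up to the first root we have $\varphi(\tau)\le-R^2\tau$, so this part contributes at most $\varepsilon b$. The roots cut the rest of $[0,b]$ into intervals whose left endpoint is a root. Inside such an interval, of length $\ell$,
$$\varphi''(\tau)=-\sum_i(\tau-1/\lambda_i)^{-2}\le-\ell^{-2}.$$
If $\tau$ and $\tau'$ belong to this interval and to the set, then
$$0\ge\varphi\Big(\frac{\tau+\tau'}2\Big)\ge-\varepsilon+\frac{(\tau-\tau')^2}{8\ell^2}.$$
The interval therefore contributes at most $\sqrt{8\varepsilon}\,\ell$. Summing proves (1.10).

Now put $\tau=\sin^2(\theta/2)$ and $\kappa(\theta)=-\log(1-P(\cos\theta)^2)\ge0$, and let $\theta_0=2\arcsin(1/R)\ge2/R$. A subset of $[0,1]$ of measure $\ell$ corresponds to a set of angles in $[0,\pi]$ of measure at most $\pi\sqrt\ell$. By (1.10), for $\Theta\in[\theta_0,\pi]$ and $u\ge0$, the set $\{\theta\in[0,\Theta]:\kappa(\theta)\ge u\}$ has measure at most $\pi e^{-u/4}\Theta$. Hence $\int_0^\Theta\kappa\le4\pi\Theta$, and integration by parts gives
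$$\int_{\theta_0}^\pi\frac{\kappa(\theta)}{\theta^2}\,d\theta\lesssim R. \tag{1.11}$$

We compare $a$ with $a_0(\zeta)=(1-\zeta)/(1+R^{-1}-\zeta)$ at the points $\zeta=e^{i\theta}$. For $|\theta|\le\theta_0$, we have $|a|^2\ge1-e^{-2R^2\tau}\ge R^2\tau/2$ and $|a_0|^2\le4R^2\tau$. Thus $\log|a/a_0|^2\ge-\log8$ there. For $\theta_0<|\theta|\le\pi$, we have $|a_0|\le1$, so $\log|a/a_0|^2\ge-\kappa(\theta)$.

The rational function $a/a_0$ has no zeros or poles in the open unit disc. Hence $\log|a/a_0|^2$ is the Poisson integral of its boundary values. Let $\zeta=e^z$ with $z\in\mathbb D$ and $\operatorname{Re}z<0$, so that $|1-\zeta|\le1/R$. For $\theta_0<|\theta|\le\pi$, we have $|e^{i\theta}-\zeta|\ge|\sin(\theta/2)|\ge|\theta|/\pi$, and therefore
$$\frac{1-|\zeta|^2}{|e^{i\theta}-\zeta|^2}\le\frac{2\pi^2}{R\theta^2}.$$
With (1.11), this gives $|a(\zeta)|\gtrsim|a_0(\zeta)|\ge R|1-e^z|/2\gtrsim R|z|$. Continuity covers the case $\operatorname{Re}z=0$. □

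The path in the next proposition is the factorization of [Vaidyanathan, 1993; Motlagh and Wiebe, 2024]. Choosing $a$ without zeros in the disc, and studying the factors through their analytic continuation, are ideas from nonlinear Fourier analysis [Alexis et al., 2024].

**Proposition 1.4.9** *Consider a stable schedule with $\beta_-\Gamma\le1/20$ and $\Delta\Gamma\ge1$. There is a path of $2m$ moves from the initial state to $\Psi$ whose heights satisfy*
$$\max_kV_k\lesssim R^2e^{2mt}\lesssim V_{2m}-1.$$

*Proof.* We begin with three elementary bounds. We have $1\le\Delta\Gamma\le R^2\le\frac{20}{19}\Delta\Gamma$ and $\sinh^2(t/2)=\beta_-/\Delta$, so $R^2t^2\le4/19$. Since $\rho\le1$, we have $P(1)\ge1-\beta_-\Gamma$, so $a(1)^2\le2\beta_-\Gamma\le2R^2\sinh^2(t/2)$. Finally, $|\sinh(z/2)|^2\le|z|^2/3$ for $|z|\le1$. Together with (1.9), these facts give
$$t\le\frac1{2R},\qquad|a(1)|\le Rt,\qquad|P(\cosh z)|\le2\ \ \text{on }\mathbb D. \tag{1.12}$$

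*The path.* Put $F_{2m}=(\zeta^mP,a)^\top$ and $B(\zeta)=\operatorname{diag}(1,\zeta)$. Suppose that $F_k$ is a real polynomial vector of degree at most $k$, with $k\ge1$ and $F_k^\top F_k^*=1$. Its coefficients of degrees $0$ and $k$ are then orthogonal. Choose an orthogonal matrix $O_k$ such that $O_k^\top$ sends them into $\mathbb Re_1$ and $\mathbb Re_2$, respectively. Then $F_{k-1}=B^{-1}O_k^\top F_k$ is a polynomial of degree at most $k-1$ that satisfies the same identity. The constant $F_0$ is a rotation of the initial state. Define
$$\Phi_k=F_k\quad(0\le k\le m),\qquad\Phi_k=\zeta^{m-k}F_k\quad(m\le k\le2m).$$
Each of $B$ and $\zeta^{-1}B$ multiplies a single coordinate by $\zeta^{\pm1}$. So this is a path, and $\Phi_{2m}=\Psi$.

*Bounds near $\zeta=1$.* Write $F_{2m}=U_kF_k$ with $U_k=O_{2m}B\cdots O_{k+1}B$, and let $L_k^\top$ be the second row of $U_k$. On the unit circle, $U_k$ is unitary with determinant $\pm\zeta^{2m-k}$. Inverting it gives
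$$F_k=aL_k^*+\zeta^{k-m}P\,QL_k, \tag{1.13}$$
where $Q$ is one of the two quarter-turn matrices, so that $Q^2=-I$. This is an identity between Laurent polynomials. Applying $*$ and using $aa^*+P^2=1$, we obtain
$$a^*L_k=F_k^*-\zeta^{m-k}P\,QL_k^*,\qquad a^*F_k=L_k^*+\zeta^{k-m}P\,QF_k^*. \tag{1.14}$$

The polynomials $F_k$, $L_k$ and $a$ have norm at most one on the closed unit disc. Let $\zeta=e^z$ with $z\in\partial\mathbb D$ and $\operatorname{Re}z\ge0$. Then $\|F_k^*\|\le1$ and $\|L_k^*\|\le1$, while $|a^*|\gtrsim1$ by Proposition 1.4.8. Using (1.12), the first identity in (1.14) bounds $L_k$ for $k\ge m$, and the second bounds $F_k$ for $k\le m$. The relation $a=(1-P^2)/a^*$ bounds $a$. By the maximum principle, for all $z\in\mathbb D$,
$$\|F_k(e^z)\|\lesssim1\ \ (k\le m),\qquad\|L_k(e^z)\|\lesssim1\ \ (k\ge m),\qquad|a(e^z)|\lesssim1. \tag{1.15}$$

*Upper bound on the heights.* If $\|\Phi(e^z)\|\lesssim1$ on $\mathbb D$, Cauchy's estimate bounds the derivative of $z\mapsto\Phi(e^z)$ on $[-t,t]$ by a constant times $R$. Then (1.5) gives $\|\mathsf s(\Phi)\|\lesssim R$. This settles the case $k\le m$.

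For $k=m+j$ with $0\le j\le m$, (1.13) reads
$$\Phi_k=P\,QL_k+\zeta^{-j}\Xi,\qquad\Xi=aL_k^*.$$
The first term is bounded for $z\in\mathbb D$, so it contributes $\lesssim R$ to $\|\mathsf s(\Phi_k)\|$. The function $\Xi$ is also bounded there, and $\|\Xi(1)\|\le Rt$. Cauchy's estimate gives $\|\Xi(e^{\pm t})\|\lesssim Rt$. For $t>0$, (1.5) then yields $\|\mathsf s(\zeta^{-j}\Xi)\|\lesssim Re^{jt}$. For $t=0$, we have $\Xi(1)=0$, so $\|\mathsf s(\zeta^{-j}\Xi)\|=2\|\Xi'(1)\|\lesssim R$. Hence $V_k\lesssim R^2e^{2mt}$ for all $k$.

*Lower bound on the final height.* With $h=\zeta^{-m}a$, we have $V_{2m}=\rho^{-2}+\mathsf s(h)^2\ge1+\mathsf s(h)^2$. If $t>0$, then $h(e^{-t})h(e^t)=1-\rho^{-2}\le0$, so the two terms in (1.5) cannot cancel. Proposition 1.4.8 gives
$$|\mathsf s(h)|\ge\frac{e^{mt}|a(e^{-t})|}{t}\gtrsim Re^{mt}.$$
If $t=0$, then $a(1)=0$, and the same proposition gives $|\mathsf s(h)|=2|a'(1)|\gtrsim R$. □

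**Proof of Theorem 1.4.1**

*Proof.* We distinguish three cases.

(i) Suppose that $\beta_-\Gamma>1/20$. At $\beta=1/(20\Gamma)\in[0,\beta_-]$ we have $0\le w(\beta)\le e^{-1/20}$, while $w(0)=1$. Since $\rho\le1$, it follows that $\chi\ge(1-e^{-1/10})/2>1/22$. Theorem 1.3.2 gives a network with at most $28m$ layers.

(ii) Suppose that $\beta_-\Gamma\le1/20$ and $\Delta\Gamma<1$. Then $\gamma_i(\beta_++\beta_-)\le2$ for every $i$, so $\mathcal T_i$ is $(1-\gamma_i\beta_-)$-Lipschitz. The plain composition is a network with $m$ layers, and its Lipschitz constant is at most $w(\beta_-)\le\rho$.

(iii) Suppose that $\beta_-\Gamma\le1/20$ and $\Delta\Gamma\ge1$. Then $\xi_*=1+2\beta_-/\Delta\le2$. The path of Proposition 1.4.9 satisfies the assumptions of Proposition 1.4.7 with an absolute constant $\Lambda$. An admissible protocol of cost $\lesssim m$ therefore reaches $\Psi$, and Proposition 1.2.2 applies with $\varrho=\rho$. □

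**Proof of Corollary 1.4.2**

*Proof.* (i) The map $\mathcal T_0$ is $\alpha$-averaged for some $\alpha\in\,]0,1[$ [Bauschke and Combettes, 2017], and its fixed points are the solutions to (1.1) [Combettes and Wajs, 2005, Proposition 3.1]. Since $\mathcal N$ fixes every solution $\boldsymbol x$,
$$\|\boldsymbol x_{n+1}-\boldsymbol x\|^2\le\rho^2\|\boldsymbol x_n-\boldsymbol x\|^2-\frac{1-\alpha}\alpha\|\boldsymbol x_{n+1}-\mathcal N(\boldsymbol x_n)\|^2.$$
The distance to each solution is thus nonincreasing, and
$$\|\mathcal T_0(\boldsymbol x_{n+1})-\boldsymbol x_{n+1}\|\le\|\boldsymbol x_{n+1}-\mathcal N(\boldsymbol x_n)\|\to0.$$
Any cluster point is a solution, and hence is the limit of the whole sequence. The rate follows from the first inequality.

(ii) We use the standard identification argument; see [Liang et al., 2017]. Since $f$ is polyhedral, $\partial f(\overline{\boldsymbol x}+\boldsymbol d)=\partial f(\overline{\boldsymbol x})$ for small $\boldsymbol d\in M$. By the relative interior assumption, for each $\sigma>0$ and all small $\boldsymbol e$,
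$$\operatorname{prox}_{\sigma f}\big(\overline{\boldsymbol x}-\sigma\nabla g(\overline{\boldsymbol x})+\boldsymbol e\big)=\overline{\boldsymbol x}+\operatorname{proj}_M\boldsymbol e.$$
Taking $\sigma=\gamma_0$ shows that $\boldsymbol x_n\in\overline{\boldsymbol x}+M$ for large $n$. For large $n$, the finitely many layers of $\mathcal N$, and those of $\mathcal T_m\circ\cdots\circ\mathcal T_1$, then act as they would on an unconstrained problem on $M$ with Hessian $\boldsymbol A_M$. Both networks realize $w$, which gives the formula. □

**Proof of Theorem 1.4.3**

*Proof.* Necessity follows from Propositions 1.2.1 and 1.3.3. If $\beta_->0$, sufficiency follows from Theorem 1.3.2.

There remains the case $\beta_-=0$, $\rho=1$ and $w'(0)\ne0$. Here $\xi_*=1$, $P(1)=1$ and $P'(1)>0$. As $\theta\to0$,
$$|a(e^{i\theta})|^2=1-P(\cos\theta)^2\sim P'(1)\theta^2.$$
Hence $a(1)=0$ and $a'(1)^2=P'(1)$. By (1.5), the height of $\Psi$ is $1+4P'(1)>1$. The path of Proposition 1.2.3 therefore satisfies the assumptions of Proposition 1.4.7 for some finite $\Lambda$, and Proposition 1.2.2 provides the network. □

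## Bibliography

M. Alexis, G. Mnatsakanyan, and C. Thiele. Quantum signal processing and nonlinear Fourier analysis. *Revista Matemática Complutense*, 37:655–694, 2024.

Anonymous. *Periodic Forward-Backward Solver.* Manuscript chapter, n.d.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, second edition, 2017.

J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. In *Conference on Learning Theory*, 2025a. arXiv:2412.05497.

J. Bok and J. M. Altschuler. Optimized methods for composite optimization: a reduction perspective. *arXiv preprint*, 2025b.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. *arXiv preprint arXiv:1808.07526*, 2018.

P. L. Combettes and V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Modeling and Simulation*, 4(4):1168–1200, 2005.

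E. Hairer and H. Türke. The equivalence of B-stability and A-stability. *BIT*, 24:520–528, 1984.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. *arXiv preprint arXiv:2611.30100*, 2026.

M. Li, Y. Zhou, X. Shen, and M. Nagahara. A canonical structure for constructing projected first-order algorithms with delayed feedback. *arXiv preprint arXiv:2604.02762*, 2026.

J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27(1):408–437, 2017.

G. H. Low and I. L. Chuang. Optimal Hamiltonian simulation by quantum signal processing. *Physical Review Letters*, 118:010501, 2017.

D. Motlagh and N. Wiebe. Generalized quantum signal processing. *PRX Quantum*, 5:020368, 2024.

D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Mathematical Programming*, 179:85–108, 2020.

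M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. *arXiv preprint arXiv:2605.22929*, 2026.

P. P. Vaidyanathan. *Multirate Systems and Filter Banks.* Prentice Hall, 1993.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.

D. Zheng and S. Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. *arXiv preprint arXiv:2610.06150*, 2026.
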